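# How Many Runs Does Privacy Amplification Need? Limits of Relational Specifications for Stateful Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational program logics verify a differentially private library one component at a time, hiding each component behind a specification that compares two of its runs. Recent logics allow components to keep local state. Whether this style of reasoning extends to privacy amplification has been left open.

We determine what such specifications can certify when they compare any number $k$ of runs and are closed under stateful post-processing. Consider DP-SGD with $T$ steps, sampling rate $q\le 1/2$ and noise $\sigma\ge1$. For $k\ge3$, the best bound on an attacker's advantage that follows from a $k$-run specification of the Gaussian mechanism is
$$\Theta\Big(\min\Big\{1,\ \frac{q\sqrt T}{\sigma}+\frac{qT}{\sigma^2\sqrt k}\Big\}\Big).$$
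When $q\to0$ and $\sigma,k\to\infty$ with both terms converging, we find the whole optimal privacy curve. It is Gaussian, with $\mu^2=q^2T/\sigma^2+q^2T^2/(2\sigma^4k)$. The first summand is the usual accountant, so recovering that accountant takes on the order of $T/\sigma^2$ runs.

For every fixed nontrivial mechanism on bits with finite $\chi^2$-divergences, we obtain the corresponding bounds for subsampling and shuffling, up to a factor $\sqrt{\ln k}$. For the discrete Laplacian, a weaker lower bound holds even if the noise is known to be additive and independent of the inputs. Finally, for discrete implementations, we show that a two-run specification restores amplification if it survives cloning of the component's state.

## 1 Introduction

Private machine learning depends on *amplification*: a mechanism leaks less when its inputs are chosen by hidden randomness. In DP-SGD [Abadi et al. 2016], each record joins each of $T$ batches with probability $q$, and Gaussian noise of scale $\sigma$ is added to each batch gradient. A record takes part in about $qT$ steps, which suggests a privacy loss of order $\sqrt{qT}/\sigma$. Because the batches are secret, the true order is $q\sqrt T/\sigma$.

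**Verifying clients against specifications.** A modular proof separates the *component* that adds noise from the *client* that forms the batches. The client's proof sees only the component's specification, so it holds for every implementation of that specification.

Haselwarter et al. [2026] develop this method for higher-order programs with local state. Their logic, Clutch-DP, represents the privacy budget by credits that can be split and stored. Among the extensions they propose are Gaussian noise, Rényi divergences, advanced composition and amplification by subsampling. We ask what such extensions can achieve while components remain abstract and stateful.

### 1.1 The Challenge of Hidden State

A component that is paid on every call does not have to spend on every call. Consider the following program, where `Laplace ε m` samples the discrete Laplacian with mean `m`.

```
let hoarder ε n =
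  let count = ref 0 in
  let sum = ref 0 in
  λx. count ← !count + 1;
      sum ← !sum + x;
      if !count = n then Laplace ε (!sum) else 0
```

In Clutch-DP, this closure costs $\varepsilon$ credits per call. It saves them all and spends $n\varepsilon$ at once, which violates advanced composition (Section 4.1).

A finer currency, such as Rényi divergences or trade-off functions, excludes this program. One might hope that a fine enough currency, perhaps in a logic that compares a few more runs, would also give amplification. We show that no fixed number of runs is enough.

### 1.2 Formal Guarantees for Amplification

Proofs of amplification fall into two groups. Generic theorems assume only a pairwise privacy guarantee, but require that a call depend on earlier calls only through their published outputs [Balle et al. 2018; Feldman et al. 2021; Zhu et al. 2022]. Other theorems allow correlated noise, but use its exact distribution [Choquette-Choo et al. 2024].

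Modular verification with local state needs a theorem that allows hidden state and also assumes only a privacy guarantee.

### 1.3 The Number of Runs as a Measure of Proof Strength

We write $N\preceq_k M$ if any $k$ runs of $N$ can be simulated online from the corresponding runs of $M$. In that case $N$ inherits every $k$-run privacy guarantee of $M$, in every currency at once. The worst such $N$ determines the best guarantee that a modular proof can give.

**Contributions.**

1. *The cost of using $k$ runs for DP-SGD.* We determine it up to absolute constants for $k\ge3$, $\sigma\ge1$ and $q\le1/2$, and exactly in the limit of small $q$ and large $\sigma,k$ (Theorem 3.4).
2. *A hierarchy for other mechanisms and clients.* For a fixed nontrivial mechanism on bits, $k$ runs certify at most a $\mathrm{poly}(k)$-fold amplification, whatever the client. If its $\chi^2$-divergences are finite, then $k$ runs give shuffling the protection of a crowd of about $k$ (Theorem 3.5).
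3. *A barrier for shift couplings.* There is input-independent noise that inherits every $k$-run guarantee of the discrete Laplacian and defeats amplification once $qT\gtrsim k\ln k$ (Theorem 4.4).
4. *A repair.* For discrete implementations, two-run simulation under cloning implies that the state can be made public (Theorem 4.5).

The lower bounds concern proofs that know a component only through a specification closed under post-processing. They do not apply to a proof that establishes statelessness or the exact output distribution.

**Outline.** Section 2 fixes notation. Section 3 defines $k$-run specifications and states the main theorems. Section 4 treats the clients in turn, and Section 5 proves the localization theorem used for non-Gaussian mechanisms. Sections 6 and 7 discuss related and future work.

## 2 Probability and Privacy Preliminaries

### 2.1 Probability Theory

All spaces are standard Borel. A *mechanism* is a Markov kernel. We call $M'$ a *post-processing* of $M$ if a single kernel sends $M(x)$ to $M'(x)$ for every $x$. We write $M^{\otimes T}$ for $T$ independent applications of $M$. The letters $c,C$ denote positive constants that may change between occurrences.

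Let $\Phi$ be the standard normal distribution function, and let $U=\Phi'\circ\Phi^{-1}$. The function $U$ is concave and symmetric about $1/2$, and $(\Phi^{-1})'=1/U$. We use four standard facts, in which $g$ is a random variable with values in $[0,1]$.

- **(F1)** If $\mathbb EH=0$, then $|\mathbb E[gH]|\le\frac12\|H\|_2$.
- **(F2)** If $H\sim\mathcal N(0,v^2)$, then $|\mathbb E[gH]|\le v\,U(\mathbb Eg)$. This follows from the Neyman–Pearson lemma.
- **(F3)** If $W\sim\mathrm{Bin}(T,q)$ and $0<r\le1$, then $1-\mathbb Ee^{-rW}\ge1-e^{-qT(1-e^{-r})}\ge c\min\{1,rqT\}$.
- **(F4)** The noncentral variable $\chi^2_k(\lambda)$ has the law of $\chi_k^2+V$ for an independent $V\ge0$ with $\mathbb Ee^{-rV}=e^{-\lambda r/(1+2r)}$. The variable $V$ has mean $\lambda$ and variance $4\lambda$.

### 2.2 Differential Privacy

The *privacy profile* of a program is
$$\delta(\varepsilon)=\sup\big(\mathbb E_P\varphi-e^\varepsilon\mathbb E_Q\varphi\big).$$
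Here $(P,Q)$ ranges over its output laws on ordered pairs of adjacent databases, and $\varphi$ ranges over $[0,1]$-valued tests. The *advantage* is $\delta(0)$. An $(\varepsilon,\delta)$-DP program has advantage at most $\varepsilon+\delta$.

The profile of $\mu$-Gaussian DP [Dong et al. 2022] is
$$\gamma_\mu(\varepsilon)=\sup_{p\in[0,1]}\big(\Phi(\Phi^{-1}(p)+\mu)-e^\varepsilon p\big).$$

We use three mechanisms:

- The Gaussian mechanism is $G_\sigma(x)=\mathcal N(x,\sigma^2I)$ on $\mathbb R^m$.
- The discrete Laplacian $\mathrm{Lap}_\varepsilon(x)$ on $\mathbb Z$ gives $y$ a mass proportional to $e^{-\varepsilon|y-x|}$.
- Randomized response $R_\rho(v)$, for $v\in\{\pm1\}$, returns a sign with mean $\rho v$.

### 2.3 Components and Clients

A *component* answers $T$ successive calls. Its answer $y_t$ to the input $x_t$ may depend on earlier calls and on hidden random state. A mechanism is a component that uses fresh randomness on each call and keeps no state.

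A *driver* $d$ chooses inputs deterministically, by $x_t=d_t(y_1,\dots,y_{t-1})$. We write $N[d]$ for the law of the resulting transcript of $N$.

We study three clients. Each publishes all the answers it receives.

- **DP-SGD.** In round $t$, each record joins the batch independently with probability $q$. The input is $x_t=\sum_{r\in\text{batch}}g_t(r;y_{<t})\in\mathbb R^m$, where $\|g_t\|\le1$. Adjacent databases differ by the addition or removal of a record. We take the worst case over $m$ and the functions $g_t$.
- **Subsampling.** The inputs are independent $\mathrm{Bernoulli}(q)$ bits if a designated record is present, and are all $0$ otherwise. This is a special case of DP-SGD.
- **Shuffling.** The database consists of $T$ bits, which are submitted in uniformly random order. Adjacent databases differ in one bit.

## 3 Relational Specifications

### 3.1 Simulating $k$ Runs

**Definition 3.1.** We write $N\preceq_kM$ if there is a randomized, stateful *simulator* with the following property. In round $t$, it receives $k$ candidate inputs $x_t^1,\dots,x_t^k$ and one answer of $M$, and it emits $y_t$. For all drivers $d^1,\dots,d^k$ and every $j$, if the candidates are $x_t^i=d^i_t(y_{<t})$ and $M$ is called on $x_t^j$, then the emitted transcript has law $N[d^j]$.

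The simulator knows which runs are being compared. It does not know which one is taking place.

**Definition 3.2.** A *$k$-run privacy specification* is a class $\mathcal S$ of components such that $M\in\mathcal S$ and $N\preceq_kM$ imply $N\in\mathcal S$.

The usual definitions of privacy under continual observation have this form with $k=2$. They bound a divergence $\Delta(N[d],N[d'])$ for all pairs of drivers whose inputs obey some constraint. To check closure, fix the simulator's coins. The simulator and the two drivers then form a pair of drivers for $M$ obeying the same constraint, and the emitted transcript is a function of the answers of $M$.

It therefore suffices that $\Delta$ is quasi-convex and monotone under post-processing. This covers pure, approximate, Rényi, concentrated and $f$-DP. The same argument applies to comparisons of $k$ runs.

Simulators compose, so $\{N:N\preceq_kM\}$ is the strongest $k$-run specification that $M$ satisfies. For a given client, define
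$$\delta_k(\varepsilon)=\sup_{N\preceq_kM}\big(\text{profile at }\varepsilon\text{ of the client running }N\big),\qquad \mathrm{Adv}_k=\delta_k(0).$$
No sound logic can derive a better bound from a $k$-run specification of $M$.

### 3.2 Hoarding

Our lower bounds use components whose simulators store samples until the last call.

**Lemma 3.3 (Hoarding).** Suppose that the independent pair $(M_0(x),M_1(x))$ is a post-processing of the mechanism $M(x)$. Let $N$ answer call $t$ with $y_t\sim M_0(x_t)$, and append to its last answer a sample from a kernel $\Psi(x,y)$, where $x=(x_t)_t$ and $y=(y_t)_t$.

Suppose that, for each $y$ and any $k$ input streams, the restriction of $\Psi(\cdot,y)$ to these streams is a post-processing of $M_1^{\otimes T}$, chosen measurably in $y$ and the streams. Then $N\preceq_kM$.

*Proof.* The simulator splits each answer of $M$ into a pair $(y_t,r_t)$. It emits $y_t$ and stores $r_t$. The candidate inputs depend only on $y$. Given $y$, the stored samples are thus independent with laws $M_1(x_t^j)$. At the last call, the simulator knows $y$ and all $k$ candidate streams, and it applies the corresponding post-processing. ∎

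Unless stated otherwise, we take $M_0$ to be the constant $0$.

### 3.3 Main Theorems

For DP-SGD, put
$$a=\frac{q\sqrt T}{\sigma},\qquad b=\frac{qT}{\sigma^2\sqrt{2k}}.$$

**Theorem 3.4 (DP-SGD).** Let $M=G_\sigma$, and let the client be DP-SGD.

1. There is an absolute constant $c>0$ such that, for all $T$, $k\ge3$, $\sigma\ge1$ and $q\le1/2$,
$$c\min\{1,a+b\}\ \le\ \mathrm{Adv}_k\ \le\ 4(a+b).$$
2. Suppose that $q\to0$, $\sigma\to\infty$ and $k\to\infty$, while $a\to a_\infty$ and $b\to b_\infty$ with finite limits. Then, for every $\varepsilon\ge0$,
$$\delta_k(\varepsilon)\to\gamma_\mu(\varepsilon),\qquad\mu=\sqrt{a_\infty^2+b_\infty^2}.$$

The parameter $a_\infty$ is the large-noise form of the usual central limit bound for DP-SGD [Bu et al. 2020]. In the limit, abstracting the Gaussian mechanism by $k$ runs multiplies it by
$$\sqrt{1+\frac{T}{2\sigma^2k}}.$$
For a concrete consequence of part 1, fix $k$ and $\sigma$, and let $q=T^{-3/4}$. The true advantage tends to $0$, while $\mathrm{Adv}_k$ stays bounded away from $0$.

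**Theorem 3.5 (Mechanisms on bits).** Let $M$ be a mechanism on $\{0,1\}$ with $M(0)\ne M(1)$, and let $k\ge2$. The constants below depend only on $M$. For the upper bounds, assume that the $\chi^2$-divergences between $M(0)$ and $M(1)$ are finite in both directions.

1. For subsampling with $q\le1/2$,
$$c\min\Big\{1,\frac{qT}{\sqrt{\min\{k\ln k,T\}}}\Big\}\le\mathrm{Adv}_k\le\frac{CqT}{\sqrt{\min\{k,T\}}}.$$
2. For shuffling,
$$\frac{c}{\sqrt{\min\{k\ln k,T\}}}\le\mathrm{Adv}_k\le\frac{C}{\sqrt{\min\{k,T\}}}.$$
3. Consider any client that makes $T$ calls and publishes the answers. Suppose that, when the first $T-1$ answers are $0$, its input streams on two adjacent databases are at total variation distance $\Delta$. Then $\mathrm{Adv}_k\ge k^{-C}\Delta$.

### 3.4 From Simulation to Estimation

Call $u:X^T\to[0,1]$ *$k$-estimable from $M$* if, for every set $A$ of at most $k$ streams, there is a $[0,1]$-valued function $g$ with
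$$u(x)=\mathbb E\,g(M^{\otimes T}(x))\qquad\text{for all }x\in A.$$
If $N\preceq_kM$, then the probability that a test accepts the transcript of $N$ on a fixed stream $x$ is $k$-estimable. Conversely, for finite $X$, Lemma 3.3 turns a $k$-estimable $u$ into a component that ends by releasing a $\mathrm{Bernoulli}(u(x))$ bit.

For $x\in\{0,1\}^T$, let
$$Du(x)=\sum_{i:\,x_i=0}\big(u(x+e_i)-u(x)\big).$$
Let $B_p$ have independent $\mathrm{Bernoulli}(p)$ coordinates, and put $F(p)=\mathbb Eu(B_p)$. Differentiating one coordinate at a time gives
$$F'(p)=\frac{\mathbb E\,Du(B_p)}{1-p}.\tag{1}$$
In particular, $|F(q)-F(0)|\le2q\max_x|Du(x)|$ for $q\le1/2$.

## 4 What Specifications Give Their Clients

### 4.1 Advanced Composition from Credits

We begin inside Clutch-DP. Write $\mathsf{Cr}(\varepsilon)$ for ownership of $\varepsilon$ multiplicative credits. Besides the structural and heap rules, we use two laws of Haselwarter et al. [2026]. Credits add under separating conjunction. Their rule Laplace-shift states that, if $|\kappa+m-m'|\le h$, then
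$$\{\mathsf{Cr}(h\varepsilon)\}\ \ \mathtt{Laplace}\ \varepsilon\ m\sim\mathtt{Laplace}\ \varepsilon\ m'\ \ \{z\,z'.\ z'=z+\kappa\}.$$

**Proposition 4.1.** Let $n\ge1$. Two executions of `hoarder ε n` yield, at no cost, closures $f,f'$ and an assertion $I$ such that, for all integers $x,x'$,
$$\{|x-x'|\le1*\mathsf{Cr}(\varepsilon)*I\}\ \ f\,x\sim f'\,x'\ \ \{v\,v'.\ v=v'*I\}.\tag{2}$$
If the program that makes $n$ calls on its input is $(E,\delta)$-DP with $\delta<1/2$, then $E\ge n\varepsilon+\ln(1-2\delta)$.

*Proof.*

1. Let $I$ own the four references. It asserts that both counters hold the same value $j$. If $j<n$, it also asserts that the sums differ by at most $j$, and it owns $\mathsf{Cr}(j\varepsilon)$.
2. Each call before the $n$-th adds its payment to $I$. The $n$-th call applies Laplace-shift with $\kappa=0$ and $h=n$. Later calls return $0$ on both sides. This proves (2).
3. On input $1$, the $n$-th answer is at least $n$ with some probability $p\ge1/2$. On input $0$, that probability is $pe^{-n\varepsilon}$. Privacy gives $p\le pe^{E-n\varepsilon}+\delta$, and the bound follows. ∎

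Specification (2) has the form that their privacy filter requires of its arguments. An advanced composition rule with this premise would be unsound.

Two runs are nevertheless enough for advanced composition. A deterministic client on two databases is a pair of drivers, so every $N\preceq_2M$ inherits the composition bounds of $M$.

### 4.2 DP-SGD

Throughout this section, $\tau=\sigma^{-2}$, $W\sim\mathrm{Bin}(T,q)$, and $Z\sim\mathcal N(0,I_T)$.

#### 4.2.1 A chi-squared hoarder

Take scalar inputs. For an orthogonal projection $P$ of $\mathbb R^T$, let $N_P$ release, at the last call, the independent pair
$$(I-P)(x+\sigma Z),\qquad\chi^2_k\big(\tau\|Px\|^2\big).$$

**Lemma 4.2.** $N_P\preceq_kG_\sigma$.

*Proof.* Fix streams $x^1,\dots,x^k$, and suppose that we are given $w=x^j+\sigma Z$. Let $\Pi$ project onto the span of $Px^1,\dots,Px^k$, which has some dimension $\ell\le k$. Output $(I-P)w$ and $\tau\|\Pi w\|^2+\chi^2_{k-\ell}$, where the last term is sampled afresh.

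The ranges of $\Pi$ and $I-P$ are orthogonal, and $\Pi x^j=Px^j$. The output therefore has the required law, and Lemma 3.3 applies. ∎

An observer of $G_\sigma$ who wants to estimate $\|x\|^2$ faces noise in $T$ dimensions. The hoarder $N_I$ leaves noise in only $k$ dimensions.

**Proof of the lower bound in Theorem 3.4(1).** Use the subsampling client, so that $\sum_tx_t=\|x\|^2=W$ when the record is present.

1. Take $P=0$, and test whether the released coordinates have a positive sum. The advantage is
$$\mathbb E\,\Phi\Big(\frac{W}{\sigma\sqrt T}\Big)-\frac12\ \ge\ c\big(1-\mathbb Ee^{-W/(\sigma\sqrt T)}\big)\ \ge\ c\min\{1,a\},$$
by (F3).
2. Take $P=I$, and test whether the released statistic exceeds $k$. By Stirling's formula, the density of $\chi_k^2$ is at least $c/\sqrt k$ on $[k-\sqrt k,k]$. By (F4) and (F3), the advantage is
$$\Pr[k-V<\chi_k^2\le k]\ \ge\ c\big(1-\mathbb Ee^{-V/\sqrt k}\big)=c\big(1-\mathbb Ee^{-\tau W/(\sqrt k+2)}\big)\ \ge\ c\min\{1,b\}.$$

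The better of these two tests gives the claim. ∎

**Proof of the lower bound in Theorem 3.4(2).** Let $P$ project onto the vectors with coordinate sum zero. From the output of $N_P$, form the normalized sum $S_1$ and the statistic $S_2=(\chi^2_k(\lambda)-k)/\sqrt{2k}$. When the record is present, they are independent given $W$, with
$$S_1\sim\mathcal N\Big(\frac{W}{\sigma\sqrt T},1\Big),\qquad\lambda=\tau W\Big(1-\frac WT\Big).$$

The variable $W/(\sigma\sqrt T)$ has mean $a$ and variance at most $q\tau$. The variable $\tau W/\sqrt{2k}$ has mean $b$ and variance at most $b\tau$. Also, $W/T\to0$ in probability. By (F4) and the central limit theorem, $(S_1,S_2)$ converges in law to $\mathcal N((a_\infty,b_\infty),I)$.

When the record is absent, it converges to $\mathcal N(0,I)$. Half-plane tests give $\liminf\delta_k(\varepsilon)\ge\gamma_\mu(\varepsilon)$. ∎

**Hoarders can be useful.** A sample of $G_\sigma$ splits into independent samples of $G_{\sigma_0}$ and $G_{\sigma_1}$ whenever $\sigma^{-2}=\sigma_0^{-2}+\sigma_1^{-2}$. By Lemma 3.3, a hoarder can thus answer every call with Gaussian noise of scale $(1+\eta)\sigma$ and append its release at the end. The lower bound of part 1 survives, with a constant depending on $\eta$.

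#### 4.2.2 Proving privacy from $k$ runs

**Proof of the upper bound in Theorem 3.4(1).**

1. *Reduction to one function.* Fix $N\preceq_kG_\sigma$, a test, and two databases that differ in a record $r$. Condition on the batch membership of all other records, and let $h_t(y_{<t})$ be their contribution in round $t$. For $x\in\mathbb R^T$, consider the driver with inputs $h_t+x_tg_t(r;y_{<t})$. Let $u(x)$ be the probability that the test accepts.

   Given $w=x+\sigma Z$, we can produce the Gaussian mechanism's answers to this driver online, as
   $$h_t+w_tg_t+\sigma(I-g_tg_t^\top)^{1/2}\xi_t,$$
   where the $\xi_t$ are fresh standard normal vectors. Feeding these answers to the simulator shows that $u$ is $k$-estimable from the scalar $G_\sigma$. Averaging over the other records preserves this property. The acceptance probabilities on the two databases are $F(q)$ and $F(0)$.

2. *Three runs give smoothness.* For any $[0,1]$-valued $g$, the second derivative of $r\mapsto\mathbb Eg(x+rh+\sigma Z)$ is $\tau\|h\|^2\,\mathbb E[g\cdot(\xi^2-1)]$, where $\xi=\langle h,Z\rangle/\|h\|$. By (F1), its absolute value is at most $\tau\|h\|^2$. Estimability on $\{x-h,x,x+h\}$ gives
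   $$|u(x+h)+u(x-h)-2u(x)|\le\tau\|h\|^2.$$
   Estimability on pairs makes $u$ continuous. Hence $u+\frac\tau2\|\cdot\|^2$ is convex and $u-\frac\tau2\|\cdot\|^2$ is concave. For a finitely supported random vector $X$, Jensen's inequality gives
   $$|\mathbb Eu(X)-u(\mathbb EX)|\le\tfrac\tau2\,\mathbb E\|X-\mathbb EX\|^2.\tag{3}$$

3. *Splitting the derivative.* Fix $x\in\{0,1\}^T$. Let $J$ be its set of zero coordinates, and let $n=|J|$. We may assume $n\ge1$. For $S\subseteq J$, write $v_S=\mathbf 1_S/|S|$. If $S$ is a uniformly random subset of $J$ of size $s$, then
   $$\frac{Du(x)}n=\mathbb E_S\Big[\frac1s\sum_{i\in S}u(x+e_i)-u(x+v_S)\Big]+\Big[\mathbb E_Su(x+v_S)-u(x+v_J)\Big]+\Big[u(x+v_J)-u(x)\Big].\tag{4}$$
   Take $s=\min\{k-1,n\}$.

4. *Bounding the three terms.* The likelihood ratio of the shift by $v$ is $L_v=\exp(\sqrt\tau\langle v,Z\rangle-\tau\|v\|^2/2)$, and $\mathbb E[L_vL_{v'}]=e^{\tau\langle v,v'\rangle}$. Since $\tau\le1$,
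   $$\Big\|\frac1s\sum_{i\in S}L_{e_i}-L_{v_S}\Big\|_2^2=1+\frac{e^\tau-1}s-e^{\tau/s}\le\frac{e^\tau-1-\tau}s\le\frac{\tau^2}s.$$
   For each $S$, the first term of (4) involves at most $k$ points, so (F1) bounds it by $\tau/(2\sqrt s)$. By (3), the second term is at most $\tau/(2s)$ in absolute value. The third is bounded by the total variation distance between two Gaussians, which is at most $\frac12\sqrt{\tau/n}$.

5. *Summing.* We obtain
   $$|Du(x)|\le\frac{n\tau}{\sqrt s}+\frac{\sqrt{\tau n}}2\le\frac{T\tau}{\sqrt{k-1}}+\frac32\sqrt{\tau T}.$$
   By (1), the advantage is at most $3a+2\sqrt3\,b\le4(a+b)$. ∎

For the exact limit, we estimate the first and third terms of (4) together.

**Proof of the upper bound in Theorem 3.4(2).** All $o(1)$ terms below are uniform in $u$, $x$ and $S$.

1. Take $s=\min\{k-3,n\}$ in (4), and put $\alpha=q\sqrt{\tau n}\le a$ and $\beta=qn\tau/\sqrt{2s}$. If $s=k-3$, then $s\to\infty$ and $\beta\le b+o(1)$. If $s=n$, then $\beta\le a/\sigma=o(1)$. In both cases,
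   $$\beta\big(\sqrt\tau+1/\sqrt s\big)=o(1).\tag{5}$$
   In particular, $qn$ times the second term of (4) is $o(1)$.

2. For each $S$, choose one estimator $g_S$ for the at most $k$ points $x$, $x+v_S$, $x+v_J$ and $x+e_i$ with $i\in S$. Evaluate it at $x+\sigma Z$. Then $\mathbb Eg_S=u(x)$, and
   $$q\,Du(x)=\mathbb E_S\,\mathbb E[g_SH_S]+o(1),\qquad H_S=qn\Big(\frac1s\sum_{i\in S}L_{e_i}-L_{v_S}+L_{v_J}-1\Big).$$

3. Expand in Hermite polynomials. The degree-$j$ part of $L_v$ has squared norm $(\tau\|v\|^2)^j/j!$. The parts of degree at most one in $\frac1s\sum_{i\in S}L_{e_i}$ and $L_{v_S}$ cancel. The parts of degree at least three in the average have norm $O(\tau^{3/2}/\sqrt s)$. The parts of degree at least two in $L_{v_S}$ and $L_{v_J}$ have norm $O(\tau/s)$. By (5),
   $$\|H_S-\alpha\xi-\beta Q\|_2=o(1),\qquad\xi=\frac1{\sqrt n}\sum_{i\in J}Z_i,\quad Q=\frac1{\sqrt{2s}}\sum_{i\in S}(Z_i^2-1).$$

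4. Write $\sum_{i\in S}Z_i^2=\frac1s(\sum_{i\in S}Z_i)^2+R$. The variable $R\sim\chi^2_{s-1}$ is independent of $\xi$. If $s\to\infty$, the central limit theorem and bounded second moments let us couple $Q$ to a standard normal $\xi'$, independent of $\xi$, with $\|Q-\xi'\|_1=o(1)$. In the case $s=n$, we have $\beta=o(1)$, and any independent $\xi'$ will do. Thus $\|H_S-\alpha\xi-\beta\xi'\|_1=o(1)$, and (F2) gives
   $$|q\,Du(x)|\le\mu\,U(u(x))+o(1).$$

5. Put $f(r)=F(qr)$ for $r\in[0,1]$. By (1), the concavity of $U$, and $q\to0$, we have $|f'|\le\mu U(f)+o(1)$. Fix $0<\zeta<1/2$, and let $f_\zeta=\zeta+(1-2\zeta)f$. Since $U(f_\zeta)\ge\max\{U(f),U(\zeta)\}$,
   $$|(\Phi^{-1}\circ f_\zeta)'|\le\mu+o(1).$$
   Integrating gives $f_\zeta(1)-e^\varepsilon f_\zeta(0)\le\gamma_\mu(\varepsilon)+o(1)$, and likewise with $0$ and $1$ exchanged. Since $|f-f_\zeta|\le\zeta$, letting $\zeta\to0$ completes the proof. ∎

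#### 4.2.3 The case of two runs

Step 2 of the first upper bound needed three runs. With two, a standard Lipschitz argument gives the exact answer.

**Proposition 4.3.** For DP-SGD and $M=G_\sigma$, the function $\delta_2$ is the profile of the pair consisting of $\mathcal N(0,1)$ and the mixture $\mathcal N(\sqrt W/\sigma,1)$.

*Proof.* Estimability on $\{0,x\}$ and the Neyman–Pearson lemma give $u(x)\le\Phi(\Phi^{-1}(u(0))+\|x\|/\sigma)$. The same holds for $1-u$. Threshold tests attain these bounds for the component that ends by releasing $\mathcal N(\|x\|/\sigma,1)$.

For two streams $x,x'$, this release is a Gaussian shift of size $\big|\|x\|-\|x'\|\big|/\sigma\le\|x-x'\|/\sigma$. It is therefore a post-processing of $G_\sigma^{\otimes T}$ on those streams, and Lemma 3.3 applies. ∎

For $q=0.01$, $\sigma=4$ and $T=10^4$, the true advantage is about $0.1$, while $\mathrm{Adv}_2$ is about $0.8$.

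### 4.3 Subsampling and Shuffling for Other Mechanisms

Lemma 4.2 relies on rotation invariance. For other mechanisms we use the following lemma, which is proved in Section 5.

**Lemma A.** For each $\rho\in(0,1)$ there are constants $c\le1$ and $C$ such that, for all $k\ge2$ and $T$, the following functions on $\{\pm1\}^T$ are $k$-estimable from $R_\rho$:

1. every $u$ with $|u-\frac12|\le\frac12k^{-C}$;
2. every $u(v)=\frac12+\frac14\cos(\phi+\langle\theta,v\rangle)$ with $\|\theta\|_\infty\le\theta_*$, where $\theta_*=c/\sqrt{\min\{k\ln k,T\}}$.

**Proof of Theorem 3.5.**

1. *Extracting randomized response.* Choose an event $E$ whose probabilities under $M(0)$ and $M(1)$ are $p_0<p_1$. Output a sign with conditional mean $\mathbf 1_E-(p_0+p_1)/2$. This turns $M(x)$ into $R_\rho(2x-1)$, with $\rho=(p_1-p_0)/2$. So the functions of Lemma A are $k$-estimable from $M$.

2. *Part 3.* Let $u=\frac12+\frac12k^{-C}$ on an event witnessing the distance $\Delta$, and let $u=\frac12-\frac12k^{-C}$ elsewhere.

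3. *Lower bounds in parts 1 and 2.* For $0<\theta\le\theta_*$, the function $u(x)=\frac12+\frac14\sin(\theta\sum_tx_t)$ has the form in Lemma A(2). For shuffling, take $\theta=\theta_*$ and compare databases of weights $0$ and $1$. The advantage is $\frac14\sin\theta_*$.

   For subsampling, take $\theta=\min\{\theta_*,1/(1+qT)\}$. Since $\sin z\ge z-z^2/2$ for $z\ge0$, and $\mathbb EW^2\le qT(1+qT)$,
   $$\mathbb E\sin(\theta W)\ge\tfrac12\theta qT\ge\tfrac14\min\{1,\theta_*qT\}.$$

4. *Upper bound in part 1.* Let $\chi^2$ bound both divergences. Suppose that $x$ has $n\ge1$ zeros, and choose a set $S$ of $s=\min\{k-1,n\}$ of them. The likelihood ratios of the streams $x+e_i$ against $x$ are independent, with mean $1$ and variance at most $\chi^2$. Apply (F1) to these $s+1$ streams and average over $S$. This gives
   $$|Du(x)|/n\le\chi/(2\sqrt s).\tag{6}$$
   Now apply (1), noting that $n/\sqrt{\min\{k-1,n\}}$ increases with $n$.

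5. *Upper bound in part 2.* Flipping a random zero of a uniform string of weight $w$ gives a uniform string of weight $w+1$. If $T-w\ge T/2$, inequality (6) gives the claim. Otherwise $w+1\ge T/2$, and we exchange the roles of zeros and ones. ∎

### 4.4 Shift Couplings

Laplace-shift also relates runs with *different* answers, so it might seem to escape Definition 3.2. Suppose, however, that a component returns $x_t+Z_t$, where $(Z_t)_t$ is independent of the inputs. Requiring the second answer to be larger by $\kappa$ is then the same as lowering the second input by $\kappa$ and requiring equal answers. For such components, shifts chosen from the past are comparisons of runs in our sense.

**Theorem 4.4.** Let $0<\varepsilon_0<\varepsilon$. For all $k,T\ge2$ and $0<q\le1/2$, there is an integer noise vector $(Z_1,\dots,Z_T)$ with the following properties.

1. Its first $T-1$ entries are independent with law $\mathrm{Lap}_{\varepsilon_0}(0)$.
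2. The component $N$ that returns $x_t+Z_t$ satisfies $N\preceq_k\mathrm{Lap}_\varepsilon$.
3. The subsampling client running $N$ has advantage at least $c\min\{1,qT/(k\ln k)\}$, where $c$ depends only on $\varepsilon_0$ and $\varepsilon$.

*Proof.*

1. *The Laplacian can spare a bit.* For bounded $\psi:\mathbb Z\to\mathbb R$, define
   $$\tilde\psi(z)=\frac{2\cosh(\varepsilon)\,\psi(z)-\psi(z-1)-\psi(z+1)}{2\cosh\varepsilon-2}.$$
   This operator sends the mass function of $\mathrm{Lap}_\varepsilon(0)$ to the point mass at $0$. Hence $\mathbb E\tilde\psi(\mathrm{Lap}_\varepsilon(x))=\psi(x)$.

   Let $\psi_{y,r}(x)$ be the probability that the independent pair $(\mathrm{Lap}_{\varepsilon_0}(x),R_\rho((-1)^x))$ equals $(y,r)$. Then
   $$\psi_{y,r}(z-1)+\psi_{y,r}(z+1)\le2\cosh(\varepsilon_0)\,\frac{1+\rho}{1-\rho}\,\psi_{y,r}(z).$$
   For small enough $\rho>0$, all the $\tilde\psi_{y,r}$ are therefore nonnegative. They sum to $1$, so the pair is a post-processing of $\mathrm{Lap}_\varepsilon$.

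2. *The noise.* Sample $Z_1,\dots,Z_{T-1}$ as stated, uniform signs $\xi_1,\dots,\xi_{T-1}$, and a uniform phase $\phi\in\{0,\pi/2\}$. Put $A=\theta_*\sum_{t<T}\xi_t(-1)^{Z_t}$, and sample a sign $S$ with mean $\frac12\cos(\phi+A)$. Number the possible triples $(\xi,\phi,S)$. Let $Z_T$ be $H$ times the number of the sampled triple, plus fresh $\mathrm{Lap}_{\varepsilon_0}(0)$ noise, where $H$ is a large integer.

3. *Simulation.* We have $(-1)^{Z_t}=(-1)^{y_t}(-1)^{x_t}$. Given $y$, $\xi$ and $\phi$, the probability that $S=1$ is thus a function of the signs $(-1)^{x_t}$ of the form in Lemma A(2). Lemma 3.3 simulates the answers and the triple, and the triple is then encoded into the last answer.

4. *The attack.* For large $H$, the observer decodes the triple from $y_T$ with arbitrarily small error. The observer computes $A'=\theta_*\sum_{t<T}\xi_t(-1)^{y_t}$ and accepts with probability $\frac12(1+S\cos(\phi+A'))$. Suppose that $w$ of the first $T-1$ inputs equal $1$. With exact decoding, the acceptance probability is
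   $$\tfrac12+\tfrac18\,\mathbb E\cos(A-A')=\tfrac12+\tfrac18(\cos2\theta_*)^w.$$
   Averaging over $w$ gives the advantage
   $$\tfrac18\big(1-(1-2q\sin^2\theta_*)^{T-1}\big)\ge c\min\{1,\theta_*^2qT\}.$$
   Choose $H$ so that decoding errors cost at most half of this. ∎

Property 2 implies that the joint mass function of the noise obeys $p(z)\le e^{\varepsilon\|z-z'\|_1}p(z')$. This is the inequality behind randomness alignment [Zhang and Kifer 2017]. An argument that uses only this inequality about the noise cannot prove amplification beyond the bound in property 3, even with the whole client in view.

### 4.5 Cloning Restores Amplification

Savings could be spent repeatedly if a client were able to copy the component's state. We turn this observation into a sufficient specification.

A *discrete implementation* has countable sets of inputs, answers and states, an initial state $s_0$, and a kernel $K(s,x)$ that produces an answer and a new state. Its *cloning interface* accepts a pair $(i,x)$ in round $t$, where $0\le i<t$. It samples $(y_t,s_t)\sim K(s_i,x)$ and returns only $y_t$.

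The implementation is *clone-safe for a mechanism $M$* if, for every horizon, this interface has a two-run simulator from $M$. We require this only for pairs of drivers that always choose the same index $i$. The simulator is told $i$, and $M$ is called on $x$.

**Theorem 4.5.** Let $K$ be a discrete implementation that is clone-safe for $M$, and fix $T$. There are functions $\pi_0,\dots,\pi_T$ on states such that, in ordinary sequential use:

1. given the past, the law of $(y_t,\pi_t(s_t))$ is a mechanism $M_t^z(x_t)$ that depends only on $z=\pi_{t-1}(s_{t-1})$;
2. for every reachable $z$ and all $x,x'$, the pair $(M_t^z(x),M_t^z(x'))$ is a post-processing of $(M(x),M(x'))$.

Thus the component is a post-processing of an adaptive sequence of stateless mechanisms, each with all the pairwise guarantees of $M$. This is the setting of the generic amplification theorems in Section 1.2. For inputs in $\{0,1\}$, it follows that $K\preceq_kM$ for every $k$.

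*Proof.*

1. Let $\approx_0$ relate all states. Let $s\approx_{h+1}s'$ if, for every $x$, the kernels $K(s,x)$ and $K(s',x)$ give the same joint law to the answer and the $\approx_h$-class of the new state. Let $\pi_t(s)$ be the $\approx_{T-t}$-class of $s$. Part 1 holds by definition.

2. We claim that, for every $h$, finite set $A$ of states and $\eta>0$, a finite cloning test reports the $\approx_h$-class of any state in $A$ with error at most $\eta$. This is trivial for $h=0$.

   For $h+1$, any two inequivalent states in $A$ are separated by the probability of some answer and $\approx_h$-class under some input. Choose one such witness for each pair, and let $\gamma>0$ be the smallest gap. Choose a finite set that contains the successor, for each state in $A$ and each chosen input, with probability at least $1-\gamma/8$. By induction, classify states in that set with error at most $\gamma/8$. Repeated calls from the cloned state estimate each witness probability with bias at most $\gamma/4$. With enough calls, all errors are below $\gamma/2$ with probability at least $1-\eta$, and this identifies the class.

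3. Fix a reachable $z$. Both drivers play a fixed input sequence that reaches $z$ with positive probability, and then test the resulting state. They call that state on $x$ and $x'$, respectively, and test its successor. Let $E$ be the event that the first test reports $z$. As the tests improve, the laws of the answer and the second report, conditioned on $E$, converge in total variation to $M_t^z(x)$ and $M_t^z(x')$.

4. Only one call has unequal candidates, and $E$ is determined before that call. The simulator's other samples can be generated without knowing which run is taking place. Hence the two conditional laws are a post-processing of $(M(x),M(x'))$.

   By Blackwell's theorem [1953], a pair $(P',Q')$ is a post-processing of $(P,Q)$ exactly when $\|P'-rQ'\|_1\le\|P-rQ\|_1$ for all $r\ge0$. These inequalities survive limits in total variation, which proves part 2. ∎

## 5 Localization: From Few Runs to Few Coordinates

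It remains to prove Lemma A. With $k$ candidate streams, a noisy sample settles all but $O(k\ln k)$ coordinates, except with small probability. This yields an approximate estimator. To make it exact, we use a theorem on noisy population recovery.

**Theorem 5.1** [De, Saks and Tang 2016, Theorem 1.1]. Fix $\nu\in(0,1)$. Let $P$ be an unknown distribution on $\{\pm1\}^n$ with support size at most $k$. From independent samples of $R_\nu^{\otimes n}(v)$ with $v\sim P$, one can estimate all probabilities of $P$ to within $\eta$, with success probability at least $2/3$, using a number of samples polynomial in $k$, $1/\eta$ and $n$. The polynomial depends only on $\nu$.

**Lemma 5.2 (Exact interpolation).** There is $C_0=C_0(\nu)$ with the following property. For $k\ge2$, any set $A\subseteq\{\pm1\}^T$ of at most $k$ points and any $r:A\to\mathbb R$, there is a function $h$ such that
$$\|h\|_\infty\le k^{C_0}\|r\|_\infty,\qquad\mathbb E\,h(R_\nu^{\otimes T}(v))=r(v)\quad\text{for all }v\in A.$$

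*Proof.* Write $\mathsf R$ for the action of the noise on signed measures. We first show that $\|\mathsf Rf\|_1\ge k^{-C_0}\|f\|_1$ for every $f$ supported on $A$.

Some set of at most $k$ coordinates separates the points of $A$. Projecting onto it preserves $\|f\|_1$ and cannot increase $\|\mathsf Rf\|_1$. For this inequality we may therefore assume $T\le k$.

Normalize $\|f\|_1=1$, and put $\eta=\|\mathsf Rf\|_1$. We may assume $\eta<1/2$. The positive and negative parts of $f$ then have masses of at least $1/4$, which differ by at most $\eta$. Their normalizations $P,Q$ satisfy $\|\mathsf RP-\mathsf RQ\|_1\le8\eta$.

Since $P$ and $Q$ have disjoint supports, they differ by at least $1/k$ at some point. Theorem 5.1, with accuracy $1/(3k)$, distinguishes them from $\mathrm{poly}(k)$ noisy samples. Hence $\eta\ge k^{-C_0}$.

It follows that the functional $\mathsf Rf\mapsto\sum_vf(v)r(v)$ is well defined and has norm at most $k^{C_0}\|r\|_\infty$. Extend it to all of $\ell_1(\{\pm1\}^T)$ by the Hahn–Banach theorem, and let $h$ represent the extension. ∎

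Taking $\nu=\rho$ and $r=u-\frac12$ proves Lemma A(1).

**Theorem 5.3 (Localization).** Let $\nu\in(0,1)$ and $\rho=2\nu/(1+\nu^2)$. There is $C_1=C_1(\nu)$ such that the following holds for all $k\ge2$ and $T$. Suppose that, on every subcube of $\{\pm1\}^T$ with at most $C_1k\ln k$ free coordinates, $u$ has an unbiased estimator from $R_\nu^{\otimes T}$ with values in $[\frac18,\frac78]$. Then $u$ is $k$-estimable from $R_\rho$.

*Proof.* Fix a set $A$ of at most $k$ points, and let $v\in A$ be the true stream.

1. *Splitting the sample.* Given $r\sim R_\rho(v_t)$, output $(r,r)$ with probability $(1+\nu^2)/2$. Otherwise output a uniformly random pair of unequal signs. The result is two independent samples of $R_\nu(v_t)$. We thus obtain independent noisy copies $w,w'$ of $v$.

2. *Decoding.* Let $\hat v$ be a point of $A$ nearest to $w$. By Hoeffding's inequality, a candidate at Hamming distance $\ell$ from $v$ is chosen with probability at most $e^{-\nu^2\ell/2}$. So $\hat v$ is farther than $D$ from $v$ with probability at most $\eta=ke^{-\nu^2D/2}$. Choose $D=O_\nu(\ln k)$ such that $k^{C_0}\eta\le1/8$.

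3. *Estimating locally.* The points of $A$ within distance $D$ of $\hat v$ lie in a subcube with at most $kD$ free coordinates. Apply the estimator for that subcube to $w'$, and call the result $g_0$. It is conditionally unbiased whenever $\hat v$ is within distance $D$ of $v$. Hence $r(v)=u(v)-\mathbb Eg_0$ satisfies $|r(v)|\le\eta$ on $A$.

4. *Removing the bias.* Lemma 5.2 gives an unbiased estimator $h(w)$ of $r$ on $A$ with $|h|\le1/8$. The sum $g_0+h(w)$ lies in $[0,1]$ and has mean exactly $u(v)$. Averaging over the randomness in step 1 gives the required estimator. ∎

**Proof of Lemma A(2).** Choose $\nu$ as in Theorem 5.3. Consider a subcube whose set $S$ of free coordinates has size at most $K=\min\{C_1k\ln k,T\}$. Absorb the fixed coordinates into $\phi$. For $w\sim R_\nu^{\otimes T}(v)$, put
$$\Lambda(w)=e^{i\phi}\prod_{t\in S}\Big(\cos\theta_t+i\,\frac{w_t}{\nu}\sin\theta_t\Big).$$
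The factors are independent with means $e^{i\theta_tv_t}$, so $\frac12+\frac14\operatorname{Re}\Lambda$ is unbiased for $u$. Moreover,
$$|\Lambda|\le\exp\big(K\|\theta\|_\infty^2/(2\nu^2)\big).$$
This is less than $3/2$ when $\|\theta\|_\infty\le\nu/(2\sqrt K)$. The estimator then lies in $[\frac18,\frac78]$, and Theorem 5.3 applies. ∎

## 6 Related Work

The table compares the known orders of the advantage for stateless components with the orders certified by $k$ runs. It assumes the hypotheses of Theorems 3.4 and 3.5, and all entries are capped at $1$. The last two rows suppress a factor of at most $\sqrt{\ln k}$.

| Client | Stateless component | Best $k$-run specification |
|---|---|---|
| DP-SGD | $q\sqrt T/\sigma$ | $q\sqrt T/\sigma+qT/(\sigma^2\sqrt k)$ |
| Subsampling, fixed mechanism | $q\sqrt T$ | $qT/\sqrt{\min\{k,T\}}$ |
| Shuffling, fixed mechanism | $1/\sqrt T$ | $1/\sqrt{\min\{k,T\}}$ |

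**Logics for DP.** The logic apRHL [Barthe et al. 2012] has been extended with advanced composition [Barthe et al. 2016] and with Rényi divergences [Sato et al. 2019]. Its judgments concern first-order commands acting on an explicit memory, and our results do not conflict with those rules. The question studied here arises from Clutch-DP [Haselwarter et al. 2026], where an abstract assertion can own credits across calls. Properties of $k$ runs, and logics for them, are studied by Clarkson and Schneider [2010] and by Sousa and Dillig [2016].

**Amplification.** The closest work is that of Schuchardt et al. [2024]. They bound subsampled mechanisms by coupling several conditional distributions. They show, notably for group privacy, that this improves on bounds obtained by reducing to pairs. Our upper bounds likewise decompose a large mixture into small ones. We know of no earlier lower bound in terms of the number of runs compared.

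Amplification by shuffling was established by Erlingsson et al. [2019] and sharpened by Feldman et al. [2021]. Choquette-Choo et al. [2024] prove amplification for matrix mechanisms using their Gaussian structure. Annamalai [2024] accumulates information in the iterates of DP-SGD to show that hiding the iterates need not help. That construction uses independent Gaussian noise and leaves amplification by subsampling intact.

**Stateful mechanisms.** Two-run definitions for adaptive streams appear in Jain et al. [2023] and Henzinger et al. [2024]. Closure under post-processing is one of the privacy axioms of Kifer and Lin [2010]. Theorem 4.5 combines two existing ideas: testing by copying [Larsen and Skou 1991], and the connection between exposed state and local privacy [Amin et al. 2020].

**Comparison of experiments.** It is classical that domination on pairs of parameters does not imply full Blackwell domination [Torgersen 1991]. Our theorems quantify this gap for amplification. The second-moment bound for mixtures is standard in testing [Ingster and Suslina 2003]. Reverse inequalities for noise on sparse functions were introduced by Lovett and Zhang [2015], who also filter out distant candidates as in our decoding step. The polynomial bound behind Lemma 5.2 is due to De, Saks and Tang [2016].

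## 7 Conclusion and Future Work

When components may hide state, no specification that compares a fixed number of runs and is closed under post-processing gives the DP-SGD accountant. For small $q$ and large $\sigma,k$, the loss in the Gaussian privacy parameter is $\sqrt{1+T/(2\sigma^2k)}$. A modular logic for amplification must therefore expose something more about its components. For discrete implementations, privacy under cloning is enough.

Several gaps remain. Theorem 3.5 leaves a factor $\sqrt{\ln k}$, and Theorem 4.4 has no matching upper bound. For $k\ge3$, we do not determine the exact DP-SGD curve at fixed $\sigma$. Our proofs are not mechanized, and we have not expressed clone-safety as an assertion of a separation logic. A persistent representation predicate for an interface that passes its state explicitly seems a natural starting point.

## References

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. 2016. Deep learning with differential privacy. *CCS*.
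- K. Amin, M. Joseph, J. Mao. 2020. Pan-private uniformity testing. *COLT*.
- M. S. M. S. Annamalai. 2024. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. *AISec*.
- B. Balle, G. Barthe, M. Gaboardi. 2018. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*.
- G. Barthe, N. Fong, M. Gaboardi, B. Grégoire, J. Hsu, P.-Y. Strub. 2016. Advanced probabilistic couplings for differential privacy. *CCS*.
- G. Barthe, B. Köpf, F. Olmedo, S. Zanella-Béguelin. 2012. Probabilistic relational reasoning for differential privacy. *POPL*.
- D. Blackwell. 1953. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24.
- Z. Bu, J. Dong, Q. Long, W. J. Su. 2020. Deep learning with Gaussian differential privacy. *Harvard Data Science Review*.
- C. A. Choquette-Choo, A. Ganesh, T. Steinke, A. Thakurta. 2024. Privacy amplification for matrix mechanisms. *ICLR*. arXiv:2310.15526.
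- M. R. Clarkson, F. B. Schneider. 2010. Hyperproperties. *Journal of Computer Security* 18.
- A. De, M. Saks, S. Tang. 2016. Noisy population recovery in polynomial time. *FOCS*. arXiv:1602.07616.
- J. Dong, A. Roth, W. J. Su. 2022. Gaussian differential privacy. *Journal of the Royal Statistical Society B* 84.
- Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. 2019. Amplification by shuffling: From local to central differential privacy via anonymity. *SODA*.
- V. Feldman, A. McMillan, K. Talwar. 2021. Hiding among the clones. *FOCS*.
- P. G. Haselwarter, A. Aguirre, S. O. Gregersen, K. H. Li, J. Tassarotti, L. Birkedal. 2026. Modular verification of differential privacy in probabilistic higher-order separation logic. *Proc. ACM Program. Lang.* 10 (PLDI), Article 233.
- M. Henzinger, R. Safavi, S. Vadhan. 2024. Concurrent composition for differentially private continual mechanisms. arXiv:2411.03299.
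- Yu. I. Ingster, I. A. Suslina. 2003. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.
- P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. 2023. The price of differential privacy under continual observation. *ICML*.
- D. Kifer, B.-R. Lin. 2010. Towards an axiomatization of statistical privacy and utility. *PODS*.
- K. G. Larsen, A. Skou. 1991. Bisimulation through probabilistic testing. *Information and Computation* 94.
- S. Lovett, J. Zhang. 2015. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. *STOC*.
- T. Sato, G. Barthe, M. Gaboardi, J. Hsu, S. Katsumata. 2019. Approximate span liftings. *LICS*.
- J. Schuchardt, M. Stoian, A. Kosmala, S. Günnemann. 2024. Unified mechanism-specific amplification by subsampling and group privacy amplification. *NeurIPS*. arXiv:2403.04867.
- M. Sousa, I. Dillig. 2016. Cartesian Hoare logic for verifying k-safety properties. *PLDI*.
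- E. Torgersen. 1991. *Comparison of Statistical Experiments*. Cambridge University Press.
- D. Zhang, D. Kifer. 2017. LightDP: Towards automating differential privacy proofs. *POPL*.
- Y. Zhu, J. Dong, Y.-X. Wang. 2022. Optimal accounting of differential privacy via characteristic function. *AISTATS*.
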